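\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\PE}{PE}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}

\title{When Persistent Entropy Detects a Phase Transition:\\
Necessary and Sufficient Conditions and the Exact Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guti\'errez-del-Pozo, Rucco and Paluzo-Hidalgo gave sufficient conditions for persistent entropy to separate two regimes: many bars of comparable weight in one, and a few dominant bars within a barcode of bounded size in the other. We extend their theorem to a multilevel criterion that needs no size bound and is also necessary. For barcodes with $S$ bars, order $\tau^{-1/2}\log S$ levels recover the entropy difference to within $\tau$, and this order is optimal. We then remove all hypotheses on the barcode. For $N$ arbitrarily dependent particles on a flat torus, with a log-density that is Lipschitz in each particle, we compute the Vietoris--Rips entropy gap in every homological degree, with polynomially small error and stretched-exponentially small failure probability. A gap from the disordered phase exists if and only if translation symmetry is broken. On the circle it is asymptotically at least $-\log(1-\psi^2)$, where $\psi$ is the order parameter, and this bound is sharp. On the same diagrams, the earlier bound is negative for every choice of its parameters. The results apply to Kuramoto dynamics, Vicsek dynamics with von Mises noise, and XY models.
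\end{abstract}

\section{Introduction}

A phase transition changes the collective state of a system, and the usual way to see it is to measure an order parameter. Choosing that parameter requires some knowledge of the ordered state. When such knowledge is lacking, one would like a statistic that is computed in the same way for every system, together with a theorem saying which transitions it sees.

Persistent homology offers a candidate. It turns a point cloud into a barcode, and persistent entropy is the Shannon entropy of the normalized bar lengths~\cite{Chintakunta,Atienza}. Guti\'errez-del-Pozo, Rucco and Paluzo-Hidalgo~\cite[Theorem~1]{GRP} proved a general detection theorem for this statistic. Suppose that $m$ weights are at least $c$ in one regime, and that $k<m$ weights out of at most $S$ carry mass above $1-c$ in the other. Then the entropy difference is at least an explicit number $\Delta(c,m,k,S)$. We know of no later strengthening of this result.

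As its authors observe, the criterion is not necessary, its two hypotheses share one constant, and it remains to be determined which data produce the required barcodes. These restrictions matter for large systems. We shall see that an untruncated barcode can retain order $N$ comparable bars on both sides of a transition. The entropy still drops, but $\Delta(c,m,k,S)$ is negative for all admissible parameters.

The closest results on large random barcodes are laws of large numbers. Those for Betti numbers and diagrams are due to Yogeshwaran, Subag and Adler~\cite{YSA} and to Hiraoka, Shirai and Trinh~\cite{HST}. Divol and Polonik~\cite{DP} treat unbounded functionals of the diagram. For independent samples in a cube, the limiting form of our formula~\eqref{eq:formula} can be deduced from their Theorem~4.4 and equation~(4.7). Krebs~\cite{Krebs} treats persistent Betti numbers of stationary data under a mixing condition, and Thomas~\cite{Thomas} treats sublevel-set diagrams of stationary sequences. On the circle, persistent entropy is essentially the entropy of the spacings, a classical test statistic for independent samples~\cite{GK,JT}. Numerically, Loftus~\cite{Loftus} has measured how much of the persistence signal in spin models is explained by density alone.

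Our aim is to decide exactly when an entropy gap occurs and to compute it. Since ordered phases have long-range correlations, we assume neither independence nor mixing.

\paragraph{Contributions of this work.}
First, Theorem~\ref{thm:levels} extends the theorem of~\cite{GRP} to any number of independent levels, with a weaker dispersion hypothesis and possibly infinitely many bars. It includes a converse, with the optimal order for the number of levels.

Second, Theorem~\ref{thm:exact} replaces the hypotheses on the barcode by one regularity condition on the law of the particles. It identifies the gap at finite size as a difference of Kullback--Leibler divergences. The bound on the failure probability, which is an assumption in~\cite{GRP}, is here part of the conclusion. Corollary~\ref{cor:iff} shows that detection is equivalent to symmetry breaking.

Third, we verify the regularity condition for three families of models. In the mean-field XY model we obtain the limiting gap in closed form, and it opens exactly at the critical coupling.

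\section{Background}

\subsection{Persistent Homology}

Fix a field $\mathbb F$ and a homological degree $q\ge0$. For a finite metric space $Y$, the Vietoris--Rips complex $\VR_r(Y)$ consists of the subsets of diameter at most $r$. For a filtration $K=(K_r)$ and $r\le s$, let $\beta^{r,s}(K)$ be the rank of $H_q(K_r)\to H_q(K_s)$. It counts the bars born by time $r$ that die after time $s$. We write $\beta^{r,s}(Y)$ for the Vietoris--Rips filtration of $Y$.

\begin{lemma}[{\cite[Lemma~2.11]{HST}}]\label{lem:perturb}
If $K_r\subset K'_r$ for all $r$, then $|\beta^{r,s}(K')-\beta^{r,s}(K)|$ is at most the number of simplices of dimension $q$ or $q+1$ in $K'_s\setminus K_s$, provided that common simplices enter both filtrations at the same time.
\end{lemma}

\begin{proof}
We have $\beta^{r,s}(K)=\dim\bigl(Z_q(K_r)+B_q(K_s)\bigr)-\dim B_q(K_s)$. On passing to $K'$, each of the two dimensions increases by an amount between zero and the stated number.
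\end{proof}

\subsection{Persistent Entropy}

Let $D$ be a nonempty diagram with finitely or countably many lifetimes $\ell_1\ge\ell_2\ge\cdots$ of finite sum. Its weights are $p_i=\ell_i/\sum_j\ell_j$, padded with zeros, and $M_k=p_1+\dots+p_k$. With $g(x)=-x\log x$, its persistent entropy is
\[
\PE(D)=H(p)=\sum_i g(p_i).
\]
The empty diagram has entropy zero. We use the \emph{capped mass}
\begin{equation}\label{eq:capped}
T_p(t)=\sum_i\min(p_i,t)=\min_{k\ge0}\,(kt+1-M_k),\qquad 0<t\le1.
\end{equation}
The minimum is attained at $k=\#\{i:p_i>t\}$. The function $T_p$ is concave, tends to $T_p(0)=0$ at the origin, and equals $1$ on $[p_1,1]$. Since $\int_0^1\min(x,t)\,dt/t=x+g(x)$,
\begin{equation}\label{eq:area}
H(p)=\int_0^1T_p(t)\,\frac{dt}{t}-1 .
\end{equation}
These identities are standard in majorization theory~\cite{MOA}. See~\cite{Sakai} for related Fano-type inequalities on infinite alphabets.

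We now recall the theorem to be improved. Let $1\le k<m\le1/c$. The dispersion condition of~\cite{GRP} is $p_m\ge c$. The condensation condition is that there are at most $S$ bars and $M_k>1-c$. If each holds in its regime with probability at least $1-\delta$, then with probability at least $1-2\delta$ the entropy difference is at least $\Delta(c,m,k,S)=H_{\rm disp}-H_{\rm cond}$, where
\[
H_{\rm disp}=g\bigl(1-(m-1)c\bigr)+(m-1)g(c),\qquad
H_{\rm cond}=
\begin{cases}
\log S,& S\le k,\\
k\,g\bigl(\tfrac{1-c}{k}\bigr)+(S-k)\,g\bigl(\tfrac{c}{S-k}\bigr),& S>k.
\end{cases}
\]
The formula in~\cite{GRP} has an intermediate case. It contains only the integer $S=k$, because $e^{-(g(c)+g(1-c))/c}<c<1/k$.

\section{Necessary and sufficient conditions for detection}

\subsection{Conditions on the barcode}

By~\eqref{eq:capped}, dispersion places a point below the graph of $T_p$, while condensation and the size bound each place a line above it. We allow any number of points and lines.

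\begin{definition}[Multilevel dispersion--condensation structure]\label{def:levels}
Let $\cA$ be a nonempty finite set of pairs $(c,a)$ with $0<c\le a\le1$. Let $\cB$ be a nonempty, possibly infinite, set of pairs $(k,\varepsilon)\in\mathbb Z^+\times[0,1]$ with distinct $k$. We call these pairs \emph{levels}. A nonempty diagram is
\begin{itemize}
\item \textbf{$\cA$-dispersed} if $\sum_i\min(p_i,c)\ge a$ for all $(c,a)\in\cA$;
\item \textbf{$\cB$-condensed} if $M_k\ge1-\varepsilon$ for all $(k,\varepsilon)\in\cB$.
\end{itemize}
Put $c_*=\min_{\cA}(1-a+c)$. Let $T_\cA$ be the least nonnegative concave function on $[0,1]$ that equals $1$ on $[c_*,1]$ and satisfies $T_\cA(c)\ge a$ for all $(c,a)\in\cA$. Let $T^\cB(t)=\min\{1,\inf_{\cB}(kt+\varepsilon)\}$. Define
\[
H^-(\cA)=\int_0^1T_\cA(t)\frac{dt}{t}-1,\qquad
H^+(\cB)=\int_0^1T^\cB(t)\frac{dt}{t}-1,\qquad
\Delta(\cA,\cB)=H^-(\cA)-H^+(\cB).
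\]
\end{definition}

\begin{remark}
Finiteness of $H^+(\cB)$ needs no bound on the number of bars. For $\cB=\{(k,2^{-k})\}_{k\ge1}$ one has $H^+=\log4$. For $\cB=\{(k,k^{-s})\}_{k\ge1}$ with $s>0$, one has $T^\cB(t)=O(t^{s/(1+s)})$, so $H^+$ is again finite.
\end{remark}

\begin{theorem}[Multilevel entropy gap and its converse]\label{thm:levels}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $H^+(\cB)<\infty$. If a random diagram $D^-$ is $\cA$-dispersed with probability at least $1-\delta_-$, and $D^+$ is $\cB$-condensed with probability at least $1-\delta_+$, then
\[
\mathbb P\bigl(\PE(D^-)-\PE(D^+)\ge\Delta(\cA,\cB)\bigr)\ge1-\delta_--\delta_+ .
\]
\item[(ii)] This gap is attained whenever the slopes of $T_\cA$ are integers. Theorem~1 of~\cite{GRP} is the case $\cA=\{(c,mc)\}$, $\cB=\{(k,c),(S,0)\}$, with $(k,c)$ omitted if $S\le k$.
\item[(iii)] Let $0<\tau\le1$, $S\ge2$ and $J=\lceil\tau^{-1/2}\log(S/\tau)\rceil$. For any two nonempty diagrams $D^\pm$ with at most $S$ bars there are $\cA$ and $\cB$, with at most $J+1$ levels each, such that $D^-$ is $\cA$-dispersed, $D^+$ is $\cB$-condensed, and
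\[
\Delta(\cA,\cB)\ge\PE(D^-)-\PE(D^+)-\tau .
\]
\item[(iv)] For $S=4^n-1$ there is a diagram $D^+$ with $S$ bars such that, whenever $D^+$ is $\cB$-condensed and $\cB$ has $J<2^{n-1}$ levels,
\[
H^+(\cB)\ge\PE(D^+)+\frac1{4000}\Bigl(\frac{n}{n+J}\Bigr)^2 .
\]
Hence the order $\tau^{-1/2}\log S$ in {\rm(iii)} is optimal for $S^{-1/2}\le\tau\le10^{-5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The gap.}
Let $p$ be $\cA$-dispersed. For $(c,a)\in\cA$ we have $p_1-c\le1-T_p(c)\le1-a$, so $p_1\le c_*$. Thus $T_p$ satisfies the conditions defining $T_\cA$, and $T_p\ge T_\cA$. If $p$ is $\cB$-condensed, then $T_p\le T^\cB$ by~\eqref{eq:capped}. Part~(i) follows from~\eqref{eq:area} and a union bound.

\medskip\noindent\textbf{Step 2: Extremal diagrams.}
Let $U$ be concave and nondecreasing on $[0,1]$, with integer slopes, $U(0+)=0$ and $U(1)=1$. Let $u_i$ be the length of the initial interval on which $U'\ge i$. Then $\sum_i\min(u_i,t)=\int_0^tU'=U(t)$, so $u$ is a sorted weight vector with $T_u=U$.

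For $U=T_\cA$, this vector is $\cA$-dispersed. The function $U=T^\cB$ always has integer slopes, and $U(0+)=0$ since $H^+(\cB)<\infty$. The resulting vector is $\cB$-condensed, because $1-M_k(u)=T_u(u_k)-ku_k\le\varepsilon$. So both bounds are attained.

The conditions of~\cite{GRP} imply those given by the levels in~(ii). For these levels, $T_\cA$ is the capped mass of $(1-(m-1)c,c,\dots,c)$. If $S\le k$, then $T^\cB$ is that of $S$ equal weights. If $S>k$, it is that of $k$ weights $(1-c)/k$ followed by $S-k$ weights $c/(S-k)$, a vector which is sorted because $c\le1/(k+1)$. By~\eqref{eq:area}, $\Delta(\cA,\cB)=\Delta(c,m,k,S)$.

\medskip\noindent\textbf{Step 3: The converse.}
We use a geometric grid, in the spirit of Birg\'e's histograms for monotone densities~\cite{Birge}. Put $c_j=e^{-j\sqrt\tau}$ for $0\le j\le J$, so that $Sc_J\le\tau$. By Hoeffding's lemma, a random variable $Z$ with values in an interval of length $\sqrt\tau$ satisfies
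\begin{equation}\label{eq:hoeff}
\log\E e^Z-\E Z\le\tau/8 .
\end{equation}

Let $p$ be the weights of $D^-$ and take $\cA=\{(c_j,T_p(c_j))\}_{0\le j\le J}$. Then $T_\cA$ dominates the linear interpolant of $T_p$ at the nodes $0,c_J,\dots,c_0$. Write a weight as $x=\theta u+(1-\theta)v$, where $u<v$ are consecutive nodes. The interpolant of $\min(x,\cdot)$ is $\theta\min(u,\cdot)+(1-\theta)\min(v,\cdot)$. So this weight contributes at most
\[
g(x)-\theta g(u)-(1-\theta)g(v)
\]
to $H(p)-H^-(\cA)$. If $u>0$, this equals $x(\log\E e^Z-\E Z)$, where $Z=-\log u$ with probability $\theta u/x$ and $Z=-\log v$ otherwise. If $u=0$, it equals $x\log(c_J/x)\le c_J/e$. Therefore $H(p)-H^-(\cA)\le\tau/8+\tau/e$.

Now let $p$ be the weights of $D^+$. Group them into blocks according to the intervals $(c_j,c_{j-1}]$ and $(0,c_J]$. Let $\cB$ consist of the pairs $(k,1-M_k)$, where $k$ is the last index of a nonempty block. Let $\bar p$ be $p$ averaged over each block. Its partial sums are affine in $k$ on each block, so~\eqref{eq:capped} gives $T^\cB=T_{\bar p}$. A block with $\nu$ weights and mass $w$ contributes
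\[
w\log(\nu/w)+\sum_{i\in\text{block}}p_i\log p_i
\]
to $H(\bar p)-H(p)$. For the block in $(0,c_J]$ this is at most $w\log(\nu c_J/w)\le\nu c_J/e$. For any other block it is at most $w\tau/8$, by~\eqref{eq:hoeff} with $Z=-\log p_i$ drawn with probability $p_i/w$. The total loss on the two sides is at most $\tau(1/4+2/e)<\tau$.

\medskip\noindent\textbf{Step 4: The number of levels.}
Take $p_i=1/(iZ)$ for $i\le S$, where now $Z=\sum_{i\le S}1/i\le2n$. Cut $\{1,\dots,S\}$ after each index $k$ occurring in $\cB$, and let $\bar p$ be the block average of $p$. It is $\cB$-condensed, so Step~1 and Pinsker's inequality give
\[
H^+(\cB)-H(p)\ge H(\bar p)-H(p)=\sum_ip_i\log\frac{p_i}{\bar p_i}\ge\tfrac12\|p-\bar p\|_1^2 .
\]
For $n\le j<2n$, suppose that the range $2^j\le i<2^{j+1}$ is cut into $r_j$ runs. Then $r_j\le J+1\le2^{j-1}$ and $\sum_jr_j\le n+J$. Consecutive weights in this range differ by at least $\sigma_j=4^{-j-1}/Z$. By pairing indices from its two ends, a run of length $w$ contributes at least $\sigma_j(w^2-1)/4$ to $\|p-\bar p\|_1$. Two applications of Cauchy--Schwarz yield
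\[
\|p-\bar p\|_1\ge\sum_j\frac{\sigma_j}{4}\Bigl(\frac{4^j}{r_j}-r_j\Bigr)
\ge\frac{3}{64Z}\sum_j\frac1{r_j}\ge\frac{3n}{128(n+J)} .
\]
This proves the inequality in~(iv). A loss of at most $\tau$ therefore requires $J\ge\min\{2^{n-1},\,n((4000\tau)^{-1/2}-1)\}$, which gives the last assertion.
\end{proof}

\begin{remark}[\textbf{Meaning of the converse}]
Two nonempty finite diagrams have a positive entropy difference if and only if they satisfy Definition~\ref{def:levels} with $\Delta(\cA,\cB)>0$. With one level per bar this would be immediate. The content of~(iii) and~(iv) is that logarithmically many levels suffice and are needed. The levels in~(iii) depend on the realization, as do the parameters selected by the numerical procedure of~\cite{GRP}.
\end{remark}

\subsection{Conditions on the particle system}

We now compute the gap from the law of the data. Let $\T^d=\mathbb R^d/\mathbb Z^d$ carry the flat metric. We allow every degree $q\ge0$ when $d\ge2$, and take $q=0$ when $d=1$. For a configuration $X=(x_1,\dots,x_N)$, let $D(X)$ consist of all degree-$q$ Vietoris--Rips bars that die by scale $1/4$. No lower threshold is imposed on lifetimes.

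\begin{definition}[Regular particle system]
A random configuration $X\in(\T^d)^N$ is \emph{$L$-regular} if it has a positive density $F$ with
\[
|\log F(x)-\log F(y)|\le L\sum_{i=1}^N\dist(x_i,y_i).
\]
\end{definition}

\begin{remark}\label{rmk:mix}
Any mixture of $L$-regular laws is $L$-regular. In particular, the condition allows long-range order and a random macroscopic state.
\end{remark}

Let $\mu$ be the empirical measure of $X$, and let $W$ be its Wasserstein distance $W_1$ from Lebesgue measure. For $d=1$, let $\psi=|N^{-1}\sum_je^{2\pi\mathrm ix_j}|$ be the order parameter. Divide $\T^d$ into $n^d$ equal cubical \emph{cells}, where $n=\lfloor N^{1/(2d)}\rfloor$. The histogram $\hat f$ equals $n^dN_Q/N$ on a cell $Q$ containing $N_Q$ particles. For a positive density $f$, define the Kullback--Leibler divergence
\[
\cK_d(f)=\int f_*\log\frac{f_*}{f},\qquad f_*=\frac{f^{1-1/d}}{\int f^{1-1/d}} .
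\]
Thus $\cK_1(f)=-\int\log f$.

\begin{theorem}[Exact finite-size entropy gap]\label{thm:exact}
There is a constant $h=h(d,q,\mathbb F)$ with the following property. Let $L\ge0$ and $0<\alpha<\alpha_d:=\min\{\frac14,\frac1{2d}\}$. There are $b,C,N_0>0$ such that, for any two $L$-regular systems $X^-,X^+$ of $N\ge N_0$ particles, the following hold with probability at least $1-\exp(-N^b)$. Write $G_N=\PE(D(X^-))-\PE(D(X^+))$.
\begin{enumerate}
\item[(i)] Each of the two systems satisfies
\begin{equation}\label{eq:formula}
\bigl|\PE(D(X))-\log N-h+\cK_d(\hat f)\bigr|\le N^{-\alpha}.
\end{equation}
Hence $G_N$ is within $2N^{-\alpha}$ of $\cK_d(\hat f^+)-\cK_d(\hat f^-)$.
\item[(ii)] Each of the two systems satisfies
$\;C^{-1}W^2-N^{-\alpha}\le\cK_d(\hat f)\le CW+N^{-\alpha}$.
\item[(iii)] If $d=1$ and $X^-$ consists of independent uniform points, then
\[
G_N\ge-\log\bigl(1-(\psi^+)^2\bigr)-N^{-\alpha}.
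\]
\item[(iv)] Every $(c,m,k,S)$ for which $D(X^-)$ and $D(X^+)$ satisfy, respectively, the dispersion and condensation conditions of~\cite{GRP} has $\Delta(c,m,k,S)\le-C^{-1}\log N$.
\end{enumerate}
\end{theorem}

The proof conditions on the cell of every particle. This fixes the macroscopic state, and regularity makes the remaining randomness nearly Poisson. We need two lemmas. Below, $C$ denotes a constant that may change from line to line and depends only on $d,q,\mathbb F,L$.

The first lemma uses the collapse of dominated edges~\cite{BP}. Call an edge of length $\ell$ in a point set $Y$ \emph{exposed} if the closed ball of radius $\ell/8$ about its midpoint contains no point of $Y$.

\begin{lemma}\label{lem:edges}
Let $Y$ be a finite subset of the flat torus of side $A$, and put $\rho=A/4$.
\begin{enumerate}
\item[(a)] The number of bars dying in $(s,\rho]$ is at most the number of $(q+1)$-simplices having a longest edge that is exposed and has length in $(s,\rho]$.
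\item[(b)] $\beta^{\rho/2,\rho}(Y)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert the edges one at a time in order of length, each with the cliques it completes. Consider an edge $xy$ of length $\ell\le\rho$ that is not exposed, and let $z\in Y$ lie within $\ell/8$ of its midpoint. Let $w$ be within $\ell$ of both $x$ and $y$. Since $3\ell<A$, the triple $x,y,w$ lifts isometrically to $\mathbb R^d$. By the parallelogram law, $w$ is within $\sqrt3\,\ell/2$ of the midpoint. Hence $\dist(w,z)\le(\sqrt3/2+1/8)\ell<\ell$.

So $z$ is already joined to $x$, to $y$, and to all their other common neighbours. The link of $xy$ is a cone with apex $z$, and the new complex collapses onto the old one. When an exposed edge is inserted, the kernel of the induced map on $H_q$ has dimension at most the number of new $(q+1)$-simplices. Summing over the insertions proves~(a).

For~(b), take a maximal $\rho/4$-separated subset $Y_0\subset Y$, which has at most $C$ points, and a nearest-point map $\pi:Y\to Y_0$. If $\sigma$ has diameter at most $\rho/2$, then $\sigma\cup\pi(\sigma)$ has diameter at most $\rho$. The inclusion $\VR_{\rho/2}(Y)\to\VR_\rho(Y)$ is thus contiguous to a map that factors through $\VR_\rho(Y_0)$.
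\end{proof}

The second lemma is a quantitative form of the near-additivity argument of~\cite{YSA,HST}. Let $\mathcal P_A$ be a Poisson process of unit intensity on the Euclidean cube $[0,A]^d$.

\begin{lemma}\label{lem:poisson}
There are numbers $0\le\bar\beta(r,s)\le Ce^{-s/C}$, for $0\le r\le s$, such that for all $A\ge1$
\begin{equation}\label{eq:rate}
\bigl|A^{-d}\,\E\beta^{r,s}(\mathcal P_A)-\bar\beta(r,s)\bigr|\le C(1+s)^{d(q+1)+1}/A .
\end{equation}
The function $\Phi(t)=\int_0^\infty\bar\beta(r,r+t)\,dr$ is nonincreasing and Lipschitz on $[0,\infty)$, and $0<\Phi(t)\le Ce^{-t/C}$.
\end{lemma}

\begin{proof}
By the Mecke formula, the expected number of simplices of dimension at most $q+1$ and diameter at most $s$ with a vertex in a region of volume $V$ is at most $C(1+s)^{d(q+1)}V$. Put $\phi(A)=A^{-d}\E\beta^{r,s}(\mathcal P_A)$. For $A'\ge A$, pack $\lfloor A'/A\rfloor^d$ cubes of side $A$ into $[0,A']^d$, and delete all simplices not contained in one of them. A deleted simplex has a vertex outside the small cubes or within $s$ of their boundaries. By Lemma~\ref{lem:perturb},
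\[
|\phi(A')-\phi(A)|\le C(1+s)^{d(q+1)}\,(s/A+A/A').
\]
Letting $A'\to\infty$ and then $A\to\infty$ shows that $\phi$ has a limit $\bar\beta(r,s)$, and~\eqref{eq:rate} follows.

Deleting the simplices that wrap around shows that a Poisson process on the torus of side $A$ has the same limit. By Lemma~\ref{lem:edges}(b), the limit is unchanged if we count only bars dying by $A/4$. By Lemma~\ref{lem:edges}(a) and the Mecke formula, the expected number of bars per unit volume dying in $(s,A/4]$ is at most
\begin{equation}\label{eq:tail}
C\int_s^\infty u^{d(q+1)-1}e^{-u^d/C}\,du\le Ce^{-s/C}.
\end{equation}
This gives the upper bounds on $\bar\beta$ and $\Phi$.

A bar of length $\ell$ is counted by $\beta^{r,r+t}$ for a set of $r$ of measure $(\ell-t)_+$. By~\eqref{eq:tail} and dominated convergence, $\Phi(t)=\lim_AA^{-d}\,\E\sum_i(\ell_i-t)_+$, where the sum runs over the bars dying by $A/4$. These functions are nonincreasing, and they are uniformly Lipschitz by~\eqref{eq:tail} with $s=0$.

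To prove positivity, fix $t$. Take the vertices of a regular planar $(2q+2)$-gon of diameter $u$; for $q=0$, take two points. Non-antipodal vertices are at distance at most $v=u\cos(\pi/(2q+2))$. Choose $u$ with $u-v>t+5$. With positive probability, the process has exactly one point in the unit ball about each vertex and no other point within $2u$ of the centre. At all scales in $[v+2,v+3+t]$, these points then span an isolated copy of the boundary of a cross-polytope, which is a $q$-sphere. Using disjoint translates of this event, we get $\bar\beta(r,r+t)>0$ for $r\in[v+2,v+3]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\chi=d(q+1)+2$ and choose $\eta>0$ with $\eta\chi<\alpha_d-\alpha$. A further upper bound on $\eta$ is imposed in Step~8. Set
\[
R=N^\eta,\qquad \zeta=R^\chi N^{-\alpha_d},\qquad\text{so that}\quad\zeta\log N=o(N^{-\alpha}).
\]
Call an event \emph{overwhelming} if it fails with probability at most $\exp(-N^b)$, for some $b>0$ and all large $N$, uniformly over $L$-regular systems. We shall intersect only polynomially many such events, with uniform bounds.

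Let $X$ be either system. Dilate the torus by $N^{1/d}$, which leaves the entropy unchanged. A cell now has side $A=N^{1/d}/n$ and volume $V=A^d$. Each of $1/n$, $1/A$, $V^{-1/2}$ and $n^{-d/2}$ is at most $CN^{-\alpha_d}$. Integrals of densities will always be taken over the original unit torus. With $\ell_i$ the dilated lifetimes of $D(X)$, put
\[
E(t)=\sum_i(\ell_i-t)_+,\qquad \Phi_f(t)=\int f^{1-1/d}\,\Phi(tf^{1/d}).
\]
In Steps~1--4 we prove that, with overwhelming probability,
\begin{equation}\label{eq:profile}
\sup_{t\ge0}\bigl|E(t)/N-\Phi_{\hat f}(t)\bigr|\le C\zeta .
\end{equation}
Since $T_p(t/E(0))=1-E(t)/E(0)$, this controls dispersion and condensation at all levels at once.

\medskip\noindent\textbf{Step 1: Occupancy.}
Let $\Lambda=e^{L\sqrt d}$. Given all the other particles, the density of $x_i$ with respect to the uniform law lies in $[\Lambda^{-1},\Lambda]$. By averaging, the same holds given $x_1,\dots,x_{i-1}$. So the number of particles in a region of volume $v\le N/\Lambda$ lies stochastically between binomial variables of means $v/\Lambda$ and $\Lambda v$.

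Apply Chernoff's bound to the cells, and to a tiling by cubes of diameter between $R/16$ and $R/8$. With overwhelming probability,
\begin{equation}\label{eq:range}
(2\Lambda)^{-1}\le\hat f\le2\Lambda,
\end{equation}
every ball of radius $R/8$ contains a particle, and every ball of radius $R$ contains at most $CR^d$ particles. By Lemma~\ref{lem:edges}(a), all bars of $D(X)$ then die by time $R$. Their number is at most the number of $q$-simplices of $\VR_R(X)$, hence at most $CNR^{dq}$.

For a finite set $Y$ and $0\le t\le R$, put $\Gamma_t(Y)=\int_0^{R-t}\beta^{r,r+t}(Y)\,dr$. The bars of $D(X)$ contribute exactly $E(t)$ to $\Gamma_t(X)$. By Lemma~\ref{lem:edges}(b), at most $C$ other bars contribute. Thus
\begin{equation}\label{eq:s1}
|E(t)-\Gamma_t(X)|\le CR .
\end{equation}

\medskip\noindent\textbf{Step 2: Coupling with a Poisson process.}
Condition on the cell of every particle, and assume~\eqref{eq:range}. The probability bounds in Steps~2--4 are uniform in this conditioning. Given in addition all the other particles, the law of $x_i$ is at least $\theta=e^{-L\sqrt d/n}$ times the uniform law on its cell. By averaging, the same holds given the cells and $x_1,\dots,x_{i-1}$.

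We may therefore generate $X$ as follows. Take independent points $y_i$, each uniform in the cell of particle $i$, and independent coins with success probability $\theta$. On success put $x_i=y_i$. On failure draw $x_i$ from the normalized remainder of its conditional law. With overwhelming probability there are at most $CN/n$ failures.

In each cell $Q$, extend the list of its points $y_i$ to an infinite independent uniform sequence. Keep the first $N'_Q$ terms, where the $N'_Q$ are independent Poisson variables of mean $N_Q$. The resulting set $Y$ is a Poisson process whose intensity on $Q$ is the value $\hat f_Q$ of the histogram. With overwhelming probability, $|N'_Q-N_Q|\le RV^{1/2}$ for all $Q$, and every ball of radius $R$ contains at most $CR^d$ points of $Y$. Then
\[
|X\triangle Y|\le CN/n+n^dRV^{1/2}\le CRN^{1-\alpha_d}.
\]
Each point lies in at most $CR^{d(q+1)}$ simplices of dimension at most $q+1$ in $\VR_R(X)$ or $\VR_R(Y)$. Comparing both sets with $X\cap Y$ by Lemma~\ref{lem:perturb}, we get, for all $t\le R$,
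\begin{equation}\label{eq:s2}
|\Gamma_t(X)-\Gamma_t(Y)|\le CN\zeta .
\end{equation}

\medskip\noindent\textbf{Step 3: Separating the cells.}
A simplex of $\VR_R(Y)$ that meets two cells has a vertex within $R$ of a cell boundary. This region is covered by $Cn^d(A/R)^{d-1}$ balls of radius $R$, so it contains at most $CNR/A$ points of $Y$. By Lemma~\ref{lem:perturb}, for all $t\le R$,
\begin{equation}\label{eq:s3}
\Bigl|\Gamma_t(Y)-\sum_Q\Gamma_t(Y\cap Q)\Bigr|\le CN\zeta .
\end{equation}

\medskip\noindent\textbf{Step 4: Averaging over the cells.}
For $n\ge2$ the metric on a cell is Euclidean. Dilate $Q$ by $\hat f_Q^{1/d}$, apply~\eqref{eq:rate}, and integrate over $0\le r\le R-t$. The missing range $r>R-t$ contributes $O(e^{-R/C})$, by the decay of $\bar\beta$. Hence
\[
V^{-1}\,\E\,\Gamma_t(Y\cap Q)=\hat f_Q^{1-1/d}\,\Phi\bigl(t\hat f_Q^{1/d}\bigr)+O(\zeta).
\]

Replace $\Gamma_t(Y\cap Q)$ by zero if some ball of radius $R$ contains more than $CR^d$ points of $Y\cap Q$. With overwhelming probability no replacement occurs. Since $\Gamma_t(Y\cap Q)\le R\,|Y\cap Q|^{q+1}$, Cauchy--Schwarz shows that the means change by less than any fixed negative power of $N$. The new variables are independent and bounded by $CVR^{dq+1}$. By Hoeffding's inequality, outside an event of probability $2e^{-2R^2}$, their sum is within $CVR^{dq+2}n^{d/2}\le CN\zeta$ of its mean.

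Take a union bound over a grid of mesh at most $1/N$ in $[0,R]$ that includes both endpoints. With~\eqref{eq:s1}--\eqref{eq:s3}, this proves the estimate in~\eqref{eq:profile} on the grid. It extends to $[0,R]$ because $E$ is monotone and $\Phi_{\hat f}$ is $C$-Lipschitz. For $t>R$ we have $E(t)=0$ and $\Phi_{\hat f}(t)\le Ce^{-t/C}$. This proves~\eqref{eq:profile}.

\medskip\noindent\textbf{Step 5: The entropy.}
For a function $U$ with $U(0)>0$, set
\[
\cH(U)=\log U(0)-1+\int_0^\infty\Bigl(\mathbf 1_{t\le1}-\frac{U(t)}{U(0)}\Bigr)\frac{dt}{t}.
\]
A change of variable in~\eqref{eq:area} gives $\PE(D(X))=\cH(E)=\log N+\cH(E/N)$.

We compare $\cH(E/N)$ with $\cH(\Phi_{\hat f})$, noting that $\Phi_{\hat f}(0)\ge1/C$. On $(0,1/N]$ both integrals are $O(R^{dq}/N)$, by the bound on the number of bars and the Lipschitz bound. On $[1/N,R]$ they differ by $O(\zeta\log N)$, by~\eqref{eq:profile}. On $[R,\infty)$ both are $O(e^{-R/C})$. The logarithmic terms differ by $O(\zeta)$. Therefore
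\[
\PE(D(X))=\log N+\cH(\Phi_{\hat f})+O(\zeta\log N).
\]

For a density $f$ satisfying~\eqref{eq:range}, we have $\Phi_f(t)/\Phi_f(0)=\int f_*\,\Phi(tf^{1/d})/\Phi(0)$. Replacing $\Phi(t)$ by $\Phi(at)$ increases the integral in $\cH(\Phi)$ by $\log a$. By Fubini's theorem,
\[
\cH(\Phi_f)=\cH(\Phi)+\log\int f^{1-1/d}+\frac1d\int f_*\log f=\cH(\Phi)-\cK_d(f).
\]
This proves~(i), with $h=\cH(\Phi)$ and error $O(\zeta\log N)$.

\medskip\noindent\textbf{Step 6: Comparison with the Wasserstein distance.}
In this step distances are measured on the unit torus, and the conditioning of Step~2 is dropped. For $f$ satisfying~\eqref{eq:range}, let $\phi(s)=\log\int f^{1-s}$ and $f_s=e^{-\phi(s)}f^{1-s}$. The divergence of $f_s$ from $f$ is $s\phi'(s)-\phi(s)$. Hence $\cK_d(f)=\int_0^{1/d}s\,\phi''(s)\,ds$, where
\[
\phi''(s)=\tfrac12\iint\bigl(\log f(x)-\log f(y)\bigr)^2f_s(x)f_s(y)\,dx\,dy .
\]
Both $f$ and $f_s$ are bounded above and below, so
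\begin{equation}\label{eq:L2}
C^{-1}\|f-1\|_2^2\le\cK_d(f)\le C\|f-1\|_2^2 .
\end{equation}
Since $W_1(\mu,\hat f)\le\sqrt d/n$ and $W_1(\hat f,1)\le\sqrt d\,\|\hat f-1\|_2$, the lower bound in~(ii) follows.

For the upper bound we show that $\hat f$ is nearly Lipschitz. Take distinct cells $Q,Q'$ whose centres are at distance $u$, and condition on the set $I$ of indices of the particles in $Q\cup Q'$. Given also all the other particles, the odds that particle $i\in I$ lies in $Q$ rather than $Q'$ are between $e^{-Lu}$ and $e^{Lu}$. So this probability is within $Lu/4$ of $1/2$. The same holds given only $I$ and the cells of the earlier particles. By the Azuma--Hoeffding inequality, with overwhelming probability,
\[
|N_Q-N_{Q'}|\le\tfrac12Lu\,|I|+R\,|I|^{1/2}\qquad\text{for all }Q\ne Q'.
\]
Dividing by $V$ and using~\eqref{eq:range} gives $|\hat f(x)-\hat f(y)|\le C\dist(x,y)+C\zeta$. Hence
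\begin{equation}\label{eq:lip}
\varphi(x)=\inf_y\{\hat f(y)+C\dist(x,y)\}\ \text{ is $C$-Lipschitz, and }\ \|\varphi-\hat f\|_\infty\le C\zeta .
\end{equation}
It follows that
\[
\|\hat f-1\|_2^2=\int\hat f\,(\hat f-1)\le\int\varphi\,(\hat f-1)+C\zeta\le CW+C\zeta .
\]
Together with~\eqref{eq:L2}, this proves~(ii).

\medskip\noindent\textbf{Step 7: The circle.}
Put $z=e^{2\pi\mathrm ix}$ and $w=\int z\hat f^+$. Then $\bigl||w|-\psi^+\bigr|\le2\pi/n$, and $|w|\le1-(2\Lambda)^{-1}$ by~\eqref{eq:range}. Since $\int\log|z-w|^2\,dx=0$, Jensen's inequality gives
\begin{equation}\label{eq:szego}
-\cK_1(\hat f^+)=\int\log\bigl(|z-w|^2\hat f^+\bigr)\le\log\int|z-w|^2\hat f^+=\log(1-|w|^2).
\end{equation}
This is the first case of Szeg\H o's classical inequality~\cite{Simon}. For independent uniform points, Chernoff's bound gives $\|\hat f^--1\|_\infty\le RV^{-1/2}$ with overwhelming probability. So $\cK_1(\hat f^-)\le C\zeta$ by~\eqref{eq:L2}. With Step~5 this proves~(iii).

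\medskip\noindent\textbf{Step 8: Failure of the single-level criterion.}
By Lemma~\ref{lem:poisson}, there are $t_0>0$ and $\sigma\in(0,1/2]$ such that every $f$ satisfying~\eqref{eq:range} has
\[
\Phi_f(t_0/2)\le\Phi_f(0)/8,\qquad\Phi_f(t_0)\ge2\sigma\,\Phi_f(0).
\]
These constants do not depend on $\eta$, so we may require $\eta dq\le\sigma/2$. By~\eqref{eq:profile}, the function $E$ of $X^-$ satisfies $E(t_0/2)\le E(0)/4$ and $E(t_0)\ge\sigma E(0)$ for large $N$.

Suppose $p_m\ge c$, so that $m$ bars have length at least $t=cE(0)$. If $t\le t_0$, then $mt\le E(0)-E(t)\le(1-\sigma)E(0)$. If $t>t_0$, then $mt\le2E(t/2)\le E(0)/2$. In both cases $mc\le1-\sigma$. Since $m\le CNR^{dq}$,
\[
H_{\rm disp}\le\log2+mc\log m\le(1-\sigma/2)\log N+C .
\]
On the other hand, $H_{\rm cond}\ge\PE(D(X^+))\ge\log N-C$, by~(i) and~\eqref{eq:L2}. This proves~(iv).
\end{proof}

\begin{remark}[\textbf{Comparison of the criteria}]
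Step~8 does not use the fact that the two conditions of~\cite{GRP} share the constant $c$, so decoupling the constants does not rescue them. Truncation at a fixed lifetime, as in~\cite[Corollary~1]{GRP}, does not help either: by Step~1 it empties both diagrams. In contrast, Theorem~\ref{thm:levels}(iii) certifies the gap to any fixed accuracy with $O(\log N)$ levels.
\end{remark}

\begin{remark}[\textbf{The essential bar}]
In~\cite{GRP} the infinite bar in degree zero is given the diameter of the data as its length. For $d\ge2$ its weight is then $O(N^{1/d-1})$, which is negligible in~\eqref{eq:formula}. For $d=1$ its weight is $1/3+O(R/N)$, by Step~1. The grouping rule for entropy then multiplies the gap by $2/3$, up to a negligible error.
\end{remark}

\begin{corollary}[Detection is equivalent to symmetry breaking]\label{cor:iff}
Let $X_N^\pm$ be $L$-regular for a fixed $L$, and suppose that $W_N^-\to0$ in probability.
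\begin{enumerate}
\item[(a)] There is $\Delta>0$ with $\mathbb P(G_N\ge\Delta)\to1$ if and only if there is $w>0$ with $\mathbb P(W_N^+\ge w)\to1$. Moreover, $G_N\to0$ in probability if and only if $W_N^+\to0$ in probability.
\item[(b)] Let $f$ be a positive Lipschitz density. If the $W_1$-distance from $\mu_N^+$ to the set of translates of $f$ tends to zero in probability, then $G_N\to\cK_d(f)$ in probability. The limit is the same for every degree and every field.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts~(i) and~(ii) of Theorem~\ref{thm:exact} give
\[
C^{-1}(W_N^+)^2-o_{\mathbb P}(1)\le G_N\le CW_N^++o_{\mathbb P}(1),
\]
which proves~(a). For~(b), let $f_N$ be a translate of $f$ nearest to $\mu_N^+$. By~\eqref{eq:lip},
\[
\|\hat f^+-f_N\|_2^2\le\int(\varphi-f_N)(\hat f^+-f_N)+C\zeta .
\]
The right side tends to zero in probability, since the functions $\varphi-f_N$ are uniformly Lipschitz. The functional $\cK_d$ is translation invariant, and it is $L^2$-continuous on densities with common positive upper and lower bounds. Part~(i) of the theorem completes the proof.
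\end{proof}

\begin{remark}[\textbf{Sharpness on the circle}]\label{rmk:sharp}
For $0\le\psi<1$, the Poisson kernel $f=(1-\psi^2)/|z-\psi|^2$ has order parameter $\psi$ and gives equality in~\eqref{eq:szego}. Independent samples from $f$ are regular. By Corollary~\ref{cor:iff}(b), the function $-\log(1-\psi^2)$ in Theorem~\ref{thm:exact}(iii) is therefore attained in the limit for every $\psi$.
\end{remark}

\section{Applications}

In the following models the particles are angles $\theta_i=2\pi x_i$, compared by arc length. Thus $d=1$ and $q=0$, and any $\alpha<1/4$ is allowed. The reference system $X^-$ consists of independent uniform angles. The experiments of~\cite{GRP} use other dissimilarities and discard short bars, so we make no claim about their numerical values.

\subsection{Kuramoto synchronization}

\paragraph{Model and setup.}
Consider
\[
\dot\theta_i=v_i(\theta)=\omega_i+\frac KN\sum_{j\ne i}G_{ij}\sin(\theta_j-\theta_i),\qquad K\ge0,\quad 0\le G_{ij}\le1 .
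\]
The frequencies and the network are arbitrary and may be random. The initial phases are uniform, independent of each other, and independent of $(\omega,G)$. The control parameter is time.

\paragraph{Relation to the general theorem.}
Condition on $(\omega,G)$. Every column of the Jacobian of $v$ has absolute sum at most $2K$. So the flow $\Psi_s$ is $e^{2K|s|}$-Lipschitz for the $\ell^1$ metric. Also $|\partial_j\operatorname{div}v|\le2K$ for each $j$. By Liouville's formula, the density at time $t$ satisfies
\[
\log F_t(\theta)=\text{const}-\int_0^t(\operatorname{div}v)(\Psi_{-s}\theta)\,ds .
\]
Its $\ell^1$-Lipschitz constant is at most $\int_0^t2Ke^{2Ks}\,ds=e^{2Kt}-1$. By Remark~\ref{rmk:mix}, the system is $2\pi(e^{2Kt}-1)$-regular, uniformly in $N$, $\omega$ and $G$.

Let $D(t)$ be the diagram at time $t$. For fixed $K$ and $t$, and all large $N$, Theorem~\ref{thm:exact}(iii) gives
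\begin{equation}\label{eq:kur}
\mathbb P\Bigl(\PE(D(0))-\PE(D(t))\ge-\log\bigl(1-\psi(t)^2\bigr)-N^{-\alpha}\Bigr)\ge1-e^{-N^b}.
\end{equation}
So any macroscopic amount of synchronization is detected, on any network. The extremal densities of Remark~\ref{rmk:sharp} are those of the Ott--Antonsen ansatz~\cite{OA}.

\subsection{Vicsek collective motion}

\paragraph{Model and setup.}
In the Vicsek model~\cite{Vicsek}, each particle repeatedly adopts the mean heading of its neighbours plus independent noise. We take noise with the von Mises density proportional to $e^{\kappa\cos\xi}$, and independent uniform initial headings.

\paragraph{Relation to the general theorem.}
Given the previous state, the new headings are independent and their joint law is $2\pi\kappa$-regular. By Remark~\ref{rmk:mix}, the same holds unconditionally. So~\eqref{eq:kur} holds at each time, with $\psi$ the polarization. Here $b$ and $N_0$ depend only on $\kappa$ and $\alpha$. They do not depend on the time, the speed, the interaction radius or the size of the domain.

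\subsection{XY models}

\paragraph{Model and setup.}
The Gibbs density is proportional to $\exp\bigl(\sum_{i<j}J_{ij}\cos(\theta_i-\theta_j)\bigr)$. It is $L$-regular with $L=2\pi\max_i\sum_j|J_{ij}|$, at every temperature.

\paragraph{Relation to the general theorem.}
In the mean-field case $J_{ij}=K/N$, the behaviour of the empirical measure is classical; see~\cite{BGP,KN}. For $0\le K\le2$ it converges in probability to the uniform law. For $K>2$ it approaches the set of rotations of the density $e^{\kappa\cos2\pi x}/I_0(\kappa)$. Here $I_0$ and $I_1$ are modified Bessel functions, and $\kappa$ is the positive solution of $\kappa=KI_1(\kappa)/I_0(\kappa)$. Corollary~\ref{cor:iff}(b) yields
\[
G_N\xrightarrow{\ \mathbb P\ }
\begin{cases}
0,&K\le2,\\
\log I_0(\kappa)>0,&K>2.
\end{cases}
\]
The gap thus opens exactly at the critical coupling. Expanding the Bessel functions gives $\log I_0(\kappa)\sim K-2$ as $K\downarrow2$.

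Now take nearest-neighbour coupling $K$ on a periodic cubic lattice of even side, in lattice dimension at least three. Fr\"ohlich, Simon and Spencer~\cite{FSS} proved that $\liminf_N\E\psi^2>0$ for large $K$. Since $|G_N|\le\log N$ always, Theorem~\ref{thm:exact}(iii) gives
\[
\liminf_N\E\,G_N\ge\liminf_N\E\psi^2>0 .
\]
Persistent entropy therefore also registers the ordered phase of a model with short-range interactions.

\section{Conclusions}

With several levels, dispersion and condensation characterize the existence of an entropy gap, and order $\tau^{-1/2}\log S$ levels determine it to accuracy $\tau$. For regular particle systems no assumption on the barcode is needed. The gap is an explicit functional of the macroscopic density, independent of the homological degree, and it is positive exactly when that density is not uniform. In these systems the entropy drops although no small set of bars becomes dominant. The characterization also marks a limit of the method: a transition that leaves the macroscopic density unchanged produces no limiting gap.

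Theorem~\ref{thm:exact} is proved for flat tori and positive densities. It does not cover compactly supported Vicsek noise or the filter clouds studied in~\cite{GRP}. We have not optimized the exponent $\alpha_d$ or computed $b$ and $N_0$. Extending the exact gap to curved spaces and to densities that vanish remains open here.

\begin{thebibliography}{99}
\bibitem{Atienza} N.~Atienza, R.~Gonzalez-Diaz, M.~Soriano-Trigueros. On the stability of persistent entropy and new summary functions for TDA. arXiv:1803.08304.
\bibitem{BGP} L.~Bertini, G.~Giacomin, K.~Pakdaman. Dynamical aspects of mean field plane rotators and the Kuramoto model. \emph{J. Stat. Phys.} 138 (2010).
\bibitem{Birge} L.~Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.} 15 (1987).
\bibitem{BP} J.-D.~Boissonnat, S.~Pritam. Edge collapse and persistence of flag complexes. \emph{Proc. SoCG} (2020).
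\bibitem{Chintakunta} H.~Chintakunta, T.~Gentimis, R.~Gonzalez-Diaz, M.-J.~Jimenez, H.~Krim. An entropy-based persistence barcode. \emph{Pattern Recognition} 48 (2015).
\bibitem{DP} V.~Divol, W.~Polonik. On the choice of weight functions for linear representations of persistence diagrams. arXiv:1807.03678.
\bibitem{FSS} J.~Fr\"ohlich, B.~Simon, T.~Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.} 50 (1976).
\bibitem{GK} J.~Gebert, B.~K.~Kale. Goodness of fit tests based on discriminatory information. \emph{Statist. Hefte} 10 (1969).
\bibitem{GRP} M.~Guti\'errez-del-Pozo, M.~Rucco, E.~Paluzo-Hidalgo. Persistent entropy as a detector of phase transitions. arXiv:2602.09058.
\bibitem{HST} Y.~Hiraoka, T.~Shirai, K.~D.~Trinh. Limit theorems for persistence diagrams. \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{JT} S.~R.~Jammalamadaka, R.~C.~Tiwari. Asymptotic comparison of three tests for goodness of fit. \emph{J. Statist. Plann. Inference} 12 (1985).
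\bibitem{KN} K.~Kirkpatrick, T.~Nawaz. Asymptotics of mean-field $O(N)$ models. \emph{J. Stat. Phys.} 165 (2016).
\bibitem{Krebs} J.~Krebs. On limit theorems for persistent Betti numbers from dependent data. arXiv:1905.04045.
\bibitem{Loftus} M.~Loftus. How much of persistent homology is topology? A quantitative decomposition for spin model phase transitions. arXiv:2603.29072.
\bibitem{MOA} A.~W.~Marshall, I.~Olkin, B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{OA} E.~Ott, T.~M.~Antonsen. Low dimensional behavior of large systems of globally coupled oscillators. \emph{Chaos} 18 (2008).
\bibitem{Sakai} Y.~Sakai. Generalizations of Fano's inequality for conditional information measures via majorization theory. arXiv:1801.02876.
\bibitem{Simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. AMS, 2005.
\bibitem{Thomas} A.~M.~Thomas. Convergence of persistence diagrams for discrete time stationary processes. arXiv:2407.07326.
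\bibitem{Vicsek} T.~Vicsek, A.~Czir\'ok, E.~Ben-Jacob, I.~Cohen, O.~Shochet. Novel type of phase transition in a system of self-driven particles. \emph{Phys. Rev. Lett.} 75 (1995).
\bibitem{YSA} D.~Yogeshwaran, E.~Subag, R.~J.~Adler. Random geometric complexes in the thermodynamic regime. \emph{Probab. Theory Related Fields} 167 (2017).
\end{thebibliography}

\end{document}
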